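# Dimension-Optimal Identification of Linear Systems under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can be learned from one trajectory of length $T$ at rate $1/T$ when its noise is bounded and has mass near the edge of its support. The dependence of this rate on the dimension has been open. With $d$ states and $p$ regressors, the known bounds are $\tilde O(d^{3/2}p^2/T)$ and $\Omega(1/T)$. We close this gap. For stable systems with noise uniform on a cube, the minimax error is of order $(p+\log(1/\delta))/T$ in spectral norm and $\sqrt d\,p/T$ in Frobenius norm. Both rates are attained in one pass with $O(p^2)$ memory. The classical membership set has optimal size in Frobenius norm, but is too large by a factor $\sqrt d$ in spectral norm. We also treat unknown noise levels and other convex noise sets. The upper bounds start from an exponential drift argument that needs no mixing assumption.

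## 1 Introduction

We study the estimation of $\Theta^\star=[A\;\,B]\in\mathbb R^{d\times p}$ from one trajectory of
$$x_{t+1}=Ax_t+Bu_t+w_t ,$$
where the noise $w_t$ lies in a bounded set. For a stable system, least squares has spectral error of order $\sqrt{p/T}$. If the noise density jumps at the boundary of its support, more is possible, because a single observation near the boundary can refute a wrong model. The error then decays like $1/T$. Whether this helps for a large system depends on the power of the dimension in front of $1/T$. We determine that power. For noise uniform on a cube, the optimal spectral error is the square of the least-squares rate as soon as $T$ exceeds a constant multiple of $p$.

The relevant earlier work falls into four groups.

*Least Squares and Streaming Methods.* Simchowitz et al. (2018) analyze least squares on one trajectory under a block small-ball condition, a version of which we adopt. Jain et al. (2021) obtain comparable guarantees in one pass. These rates are of order $T^{-1/2}$ for stable systems.

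*Set Membership Estimation.* The membership set contains all models consistent with the data and the noise bound; see Fogel and Huang (1982) and Bai et al. (1998). For box noise, Li et al. (2024) bound its Frobenius diameter by $\tilde O(d^{3/2}p^2/T)$ and leave the correct dimension dependence open. Xu and Li (2024) extend that analysis to convex noise sets. Zeng et al. (2025) prove an $\Omega(1/T)$ minimax lower bound and show that least squares cannot attain it. This fixes the exponent of $T$ but leaves a polynomial gap in the dimension. They also ask about noise sets other than boxes.

Under the assumptions of Li et al., we improve their bound by a factor $dp$, and we prove a matching lower bound. We also find the Frobenius rate for the Euclidean ball.

*Regression with Independent Regressors.* More is known for a scalar response with independent regressors. Rangan and Goyal (2001) project onto each new constraint in turn, and Powell (2010) proves that this has mean squared error $O(T^{-2})$. The same update appears in passive-aggressive regression (Crammer et al., 2006). Powell and Whitehouse (2016) bound the radius of the membership set. Yi and Neykov (2024) give upper and lower bounds for the Chebyshev estimator, which stores the data but does not need the noise level.

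In a dynamical system, the regressors depend on past noise. Moreover, even optimal bounds for each row can lose a factor $\sqrt d$ in spectral norm. We address both difficulties.

*Drift and Exponential Bounds.* Hajek (1982) converts a drift that is bounded away from zero into an exponential moment bound. Law et al. (2022) carry this argument to stochastic approximation, where it gives errors of the order of the step size. They combine it with the step-halving scheme of Davis et al. (2019). Our proof of Theorem 3 uses these techniques. The potential in Theorem 1 is of the kind used in variable drift analysis (Lehre and Witt, 2021).

### 1.1 Organization

Section 2 sets up a regression model that contains linear systems. Section 3 states the results for that model and Section 4 proves them. Section 5 deduces the minimax rates for linear systems. Two elementary lemmas are proved in the Appendix.

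## 2 Problem setting and initial assumptions

*Basic Notation.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. Projection onto a closed convex set $W$ is $\Pi_W$, and $\log_+x=\max(\log x,0)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

*Observations.* Let $(\mathcal F_t)_{t\ge0}$ be a filtration and let $d\le p$. We observe $z_t\in\mathbb R^p$ and
$$y_t=\Theta^\star z_t+w_t\in\mathbb R^d,\qquad t=1,\dots,T .$$
Here $z_t$ is $\mathcal F_t$-measurable, $w_t$ is $\mathcal F_{t+1}$-measurable, and $w_t$ lies in a closed convex set $W$. A linear system has $z_t=(x_t,u_t)$ and $y_t=x_{t+1}$. Our conditions concern regular conditional laws and are only needed for the samples up to time $T$.

*The Membership Set.* Define
$$\mathcal C_t=\{\Theta: y_t-\Theta z_t\in W\},\qquad \mathcal S_T=\bigcap_{t\le T}\mathcal C_t .$$
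These sets are convex and contain $\Theta^\star$. With $e=y_t-\Theta z_t$ and $z_t\ne0$, the Frobenius projection and distance are
$$\Pi_{\mathcal C_t}(\Theta)=\Theta+\frac{(e-\Pi_We)z_t^\top}{|z_t|^2},\qquad \operatorname{dist}(\Theta,\mathcal C_t)=\frac{\operatorname{dist}(e,W)}{|z_t|}. \tag{1}$$
If $W$ is a box, then $\mathcal S_T$ is a product over the rows of $\Theta$. In that case we apply our results *row by row*, that is, with $d=1$ to each coordinate of $y_t$.

## 3 Main Results

### 3.1 Informal description of the main results

Take $d=1$, noise uniform on $[-1,1]$, and regressors with unit covariance. A model at distance $r$ from the truth is contradicted by a sample with probability about $r$. Projecting onto the violated constraint reduces $r$ by a fraction about $1/p$. So $1/r$ gains about $1/p$ per sample on average, however small $r$ is. This constant drift gives error $p/T$ with an exponential tail.

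The same iteration controls the membership set. Projections never move away from a consistent model, so a run started near a distant consistent model cannot converge. The exponential tail lets us exclude this for exponentially many starting points at once.

The spectral norm needs one more step, because the errors in different rows may be aligned. We round the residuals of a preliminary estimate and apply least squares to them. Rounding adds no bias, and it replaces the noise variance by a quantity proportional to the current error.

### 3.2 An Exponential Bound for the Projection Method

**Assumption 1 (Excitation).** There are an integer $k\ge1$ and constants $\beta\in(0,1]$ and $0<\sigma\le b$ such that, for all $t$ and all matrices $H$ with $p$ columns and $\|H\|_F=1$,
$$\frac1k\sum_{j=t+1}^{t+k}\mathbb P\big(|Hz_j|\ge\sigma,\ |z_j|\le b\mid\mathcal F_t\big)\ge\beta. \tag{C1}$$

**Assumption 2 (Edge Mass).** There are $\ell>0$ and $\gamma,q\in(0,1]$ such that, for all $t$ and all $|m|\le\ell$,
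$$\mathbb P\big(\operatorname{dist}(w_t+m,W)\ge\gamma|m|\mid\mathcal F_t\big)\ge q|m|/\ell. \tag{C2}$$

These conditions allow nonlinear feedback, and noise that is neither centered nor identically distributed. The next lemma gives the main examples. Parts (a) and (b) cover the setting in which Li et al. (2024) obtain the rate $1/T$.

**Lemma 1.**

(a) Suppose $\mathbb P(|\langle v,z\rangle|\ge\sigma_0)\ge\beta_0$ for all unit $v$. Then $\mathbb P(|Hz|\ge\sigma_0\sqrt{\beta_0/2})\ge\beta_0/2$ whenever $\|H\|_F=1$.

(b) Suppose $W=[-a,a]$ and $\mathbb P(\pm w_t\ge a-x\mid\mathcal F_t)\ge2qx/a$ for $0\le x\le a/2$. Then (C2) holds with $\ell=a$ and $\gamma=1/2$. For uniform noise, $q=1/4$.

(c) For noise uniform on the Euclidean ball of radius $a$, (C2) holds with $\ell=a/\sqrt d$, $\gamma=1/(4\sqrt d)$ and $q=1/100$.

(d) For noise uniform on a convex body with mean zero and identity covariance, (C2) holds with $\ell=1$, $\gamma=1/(20d)$ and $q=1/20$.

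Throughout we use the constants
$$M=\frac{b^2}{\gamma^2\sigma^2},\qquad r_0=\frac{\ell}{k\sigma},\qquad \nu=\frac{\beta q\sigma}{16\ell}.$$
For one row and well-conditioned regressors, $M$ is of order $p$.

The *projection method* splits the samples into consecutive blocks of length $k+1$. It starts from a deterministic $\Theta_0$ and, after each block, sets
$$\Theta_{i+1}=\Pi_{\mathcal C_\tau}(\Theta_i),\qquad\text{where $\tau$ maximizes $\operatorname{dist}(\Theta_i,\mathcal C_t)$ over the block.} \tag{2}$$
This is the update of Rangan and Goyal (2001) with the selection rule of De Loera et al. (2017). It needs $O(dp)$ memory, and $O(dp)$ operations and one projection onto $W$ per sample.

**Theorem 1.** *Assume (C1) and (C2). Let $n=\lfloor T/(k+1)\rfloor$ and*
$$n_0=\frac{8M}{\beta q}\log_+\frac{\|\Theta_0-\Theta^\star\|_F}{r_0}.$$
*If $T\ge4k(1+n_0)$, then for $0<r\le r_0$,*
$$\mathbb P\big(\|\Theta_n-\Theta^\star\|_F>r\big)\le\exp(2M-\nu rT).$$

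The resulting error is $(2M+\log(1/\delta))/(\nu T)$. The block length $k$ affects only how large $T$ must be for this to apply.

### 3.3 The Size of the Membership Set

**Theorem 2.** *Assume (C1) and (C2). For $T\ge4k$ and $0<r\le r_0$,*
$$\mathbb P\Big(\sup_{\Theta\in\mathcal S_T}\|\Theta-\Theta^\star\|_F>2r\Big)\le\exp\Big(3dp+\frac{dp}2\log_+\frac M{dp}-\nu rT\Big).$$

For box noise as in Lemma 1(b), we apply the theorem row by row. With probability $1-\delta$, the Frobenius diameter is then at most
$$\frac{Ca\sqrt d}{\beta q\sigma T}\Big(p\log\Big(2+\frac{b^2}{p\sigma^2}\Big)+\log\frac d\delta\Big), \tag{3}$$
provided $T$ is at least $Ck/(\beta q)$ times the bracket. The size $b$ of the regressors enters only through a logarithm, so polynomially growing states are allowed.

### 3.4 Unknown Noise Level: Stochastic Subgradient Descent

The projection method needs $W$ exactly. For boxes this can be avoided. Consider one row $\theta^\star$ and $W=[-a,a]$, with $a$ unknown. We are given constants for which (C1) and (C2) hold, with $\ell\ge a$, and a starting point within distance $R$ of $\theta^\star$. For uniform noise, any upper bound on $a$ can serve as $\ell$, by (6) below.

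Each step reads a batch of samples, finds the residual $e_\tau=y_\tau-\langle\theta,z_\tau\rangle$ of largest absolute value, and sets
$$\theta\leftarrow\theta+\alpha\operatorname{sign}(e_\tau)z_\tau. \tag{4}$$
This is a subgradient step on the Chebyshev loss of the batch.

Fix a target $r<R$, let $J=\lceil\log_2(R/r)\rceil$, and define
$$\pi(x)=\frac{\beta q}{2}\min\Big(\frac x{r_0},1\Big),\qquad \rho_j=2^{-j-1}R,\qquad K_j=4M+\log\frac1\delta+J-j .$$
Stage $j=1,\dots,J$ makes $\lceil15K_j\rceil$ steps with $\alpha=\rho_j/(K_j\gamma\sigma)$. Each batch in that stage consists of $\lceil21/(\gamma\pi(\rho_j))\rceil$ blocks.

**Theorem 3.** *In this setting, suppose that $|z_t|\le b$ almost surely and $r\le r_0$. With probability at least $1-\delta$, the output is within $r$ of $\theta^\star$. The method uses $O(p)$ memory, $O(p)$ operations per sample, and at most*
$$\frac{C(M+\log(1/\delta))}{\gamma\beta q}\Big(\frac{\ell}{\sigma r}+k\log_+^2\frac R{r_0}\Big)$$
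*samples.*

### 3.5 The Spectral Norm

We now add two conditions.

**Assumption 3 (Sub-Gaussian Trajectory).** There is $L>0$ such that, for every unit $v$ and every deterministic set of times $I$,
$$\mathbb E\exp\Big(\sum_{t\in I}\langle v,z_t\rangle^2/L^2\Big)\le e^{|I|}. \tag{D1}$$

**Assumption 4 (Unbiased Score).** The coordinates of $w_t$ are independent given $\mathcal F_t$. There are a known function $\psi$ and constants $\kappa>0$ and $m_0\in(0,\infty]$ such that, for $|m|\le m_0$, the variable $\xi=\psi(w_{t,i}+m)-m$ satisfies
$$\mathbb E[\xi\mid\mathcal F_t]=0,\qquad|\xi|\le\kappa,\qquad\mathbb E[\xi^2\mid\mathcal F_t]\le\kappa|m|. \tag{D2}$$

**Lemma 2.** *Suppose the noise coordinates are independent of each other and of the past, with a common known law.*

(a) *If the law is uniform on $[-a,a]$, then (D2) holds with $\kappa=2a$ and $m_0=\infty$, where $\psi$ rounds to the nearest multiple of $2a$.*

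(b) *If the law has a density on $[-1,1]$ that is Lipschitz there and positive at $\pm1$, then (D2) holds with $m_0=1$ and with $\kappa$ depending only on the density.*

Part (a) is the classical unbiasedness of dithered quantization (Gray and Stockham, 1993), with the system noise acting as the dither.

Let $\tilde\Theta$ be any estimate computed from the first $T-N$ samples. With sums over the last $N$ samples and $\psi$ applied coordinatewise, define
$$\hat\Theta=\tilde\Theta+\Big(\sum_t\psi(y_t-\tilde\Theta z_t)z_t^\top\Big)G^{-1},\qquad G=\sum_tz_tz_t^\top. \tag{5}$$

**Theorem 4.** *Assume (C1) with $k=1$, (D1) and (D2). Let $\bar p=p+\log(1/\delta)$ and $N\ge C\beta^{-1}\bar p\log(2+L^2/(\beta\sigma^2))$. Let $\tilde r$ be the largest Euclidean norm of a row of $\tilde\Theta-\Theta^\star$. Outside an event of probability $3\delta$, if $\tilde r\max_t|z_t|\le m_0$ then*
$$\|\hat\Theta-\Theta^\star\|_{\rm op}\le\frac{CL^2}{\beta\sigma^2}\Big(\tilde r+\frac{\kappa\bar p}{LN}\Big).$$

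Thus one correction turns a bound on the rows into a spectral bound of the same order.

### 3.6 Lower Bounds

Here the noise is i.i.d. and uniform on $W$. Each $z_t$ is produced from the earlier observations by an arbitrary randomized rule, the same for every $\Theta^\star$. This includes linear systems with adaptively chosen inputs.

**Theorem 5.** *Let $W$ be the cube $[-a,a]^d$ or the Euclidean ball of radius $a$. Let $\mathcal K$ be a spectral-norm ball of radius $\rho$, and suppose that $\mathbb E|z_t|^2\le b^2$ for all $t$ whenever $\Theta^\star\in\mathcal K$. Assume $T\ge2ap^{3/2}/(b\rho)$. When $W$ is a ball, assume also $T\ge dp$. Put*
$$\Delta=\frac{c\,a\sqrt d\,p^{3/2}}{bT}.$$

(a) *For every estimator, there is $\Theta^\star\in\mathcal K$ such that, with probability at least $1/2$, the Frobenius error is at least $\Delta$ and the spectral error is at least $\Delta/\sqrt d$.*

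(b) *For the cube, there is $\Theta^\star\in\mathcal K$ such that, with probability at least $1/2$, the spectral diameter of $\mathcal S_T$ is at least $\Delta$.*

## 4 Proofs

Theorems 1–3 rest on one lemma, which says that a block contradicts a wrong model with probability proportional to its error.

### 4.1 Proof of Theorem 1

**Lemma 3.** *Assume (C1) and (C2). Let $H$ and $r>0$ be $\mathcal F_t$-measurable, with $\|H\|_F\ge r$. Given $\mathcal F_t$, with probability at least $\pi(r)$ some $j\in\{t+1,\dots,t+k\}$ satisfies*
$$|z_j|\le b\qquad\text{and}\qquad\operatorname{dist}(w_j-Hz_j,W)\ge\gamma\sigma r .$$

*Proof.* For $w\in W$, the function $\lambda\mapsto\operatorname{dist}(w+\lambda m,W)$ is convex and vanishes at zero. Its ratio to $\lambda$ is therefore nondecreasing. Applying (C2) to the multiple of $m$ of length $\min(s,\ell)$ gives
$$\mathbb P\big(\operatorname{dist}(w_j+m,W)\ge\gamma s\mid\mathcal F_j\big)\ge q\min(s/\ell,1)\qquad\text{whenever }|m|\ge s. \tag{6}$$

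Let $E_j=\{|Hz_j|\ge\sigma r,\ |z_j|\le b\}$. Call $j$ a success if $E_j$ holds and $\operatorname{dist}(w_j-Hz_j,W)\ge\gamma\sigma r$. Let $N_j$ be the event that none of $t+1,\dots,j-1$ is a success. Both $E_j$ and $N_j$ belong to $\mathcal F_j$.

Work conditionally on $\mathcal F_t$. Let $P$ be the probability of some success, and let $\varepsilon=q\min(\sigma r/\ell,1)$. Decomposing over the first success and using (6) and (C1),
$$P\ge\varepsilon\sum_j\mathbb P(E_j\cap N_j)\ge\varepsilon\sum_j\big(\mathbb P(E_j)-P\big)\ge\varepsilon k(\beta-P).$$
Hence $P\ge\beta k\varepsilon/(1+k\varepsilon)\ge\frac\beta2\min(k\varepsilon,1)\ge\pi(r)$. ∎

Let $\mathcal G_i=\mathcal F_{1+i(k+1)}$. The iterate $\Theta_i$ is $\mathcal G_i$-measurable. Write $D_i=\|\Theta_i-\Theta^\star\|_F$. By Lemma 3 and (1), for any $\mathcal G_i$-measurable $x$ with $0<x\le D_i$,
$$\mathbb P\big(\|\Theta_{i+1}-\Theta_i\|_F^2\ge x^2/M\mid\mathcal G_i\big)\ge\pi(x). \tag{7}$$
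Each step projects onto a convex set containing $\mathcal S_T$. So for all $i<n$ and $\Theta'\in\mathcal S_T$,
$$\|\Theta_{i+1}-\Theta'\|_F^2\le\|\Theta_i-\Theta'\|_F^2-\|\Theta_{i+1}-\Theta_i\|_F^2. \tag{8}$$

*Proof of Theorem 1.* By (8), $D_i$ is nonincreasing, so we may assume $D_0>r$. By (7) and (8), with conditional probability at least $\pi(D_i)$ we have $D_{i+1}\le e^{-1/(2M)}D_i$. Define
$$V(x)=2M\int_r^x\frac{ds}{s\,\pi(s)},\qquad\lambda=\pi(r),\qquad\Phi_i=e^{\lambda V(D_i)}\mathbf 1\{D_i>r\}.$$
When the contraction occurs, either $\Phi_{i+1}=0$ or $V$ falls by at least $1/\pi(D_i)$. In all cases $\Phi_{i+1}\le\Phi_i$.

On $\{D_i>r\}$ we have $\lambda\le\pi(D_i)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb E[\Phi_{i+1}\mid\mathcal G_i]\le\Phi_i\Big(1-\pi(D_i)\big(1-e^{-\lambda/\pi(D_i)}\big)\Big)\le e^{-\lambda/2}\Phi_i .$$
Splitting the integral at $r_0$ gives $V(D_0)\le2M/\lambda+n_0/2$. Therefore
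$$\mathbb P(D_n>r)\le\mathbb E\Phi_n\le\exp\big(2M-\lambda(n-n_0)/2\big).$$
Finally, $n-n_0\ge T/(2k)-1-n_0\ge T/(4k)$ and $\lambda/(8k)=\nu r$. ∎

### 4.2 Proof of Theorem 2

Let $\varepsilon^2=\min(1,dp/M)$. The Frobenius sphere of radius $2r$ around $\Theta^\star$ has a deterministic $\varepsilon r$-net with at most $(5/\varepsilon)^{dp}$ points. Run (2) from every net point on the same data, for $n=\lfloor T/(k+1)\rfloor\ge T/(4k)$ blocks.

For one run, let $I_i$ indicate that $D_i<r$ or $\|\Theta_{i+1}-\Theta_i\|_F^2\ge r^2/M$. By (7), $\mathbb E[e^{-I_i}\mid\mathcal G_i]\le e^{-\pi(r)/2}$. Markov's inequality gives
$$\mathbb P\Big(\sum_{i<n}I_i\le dp\Big)\le e^{dp-n\pi(r)/2}\le e^{dp-\nu rT}. \tag{9}$$

Now suppose that $\mathcal S_T$ has a point farther than $2r$ from $\Theta^\star$. By convexity it has a point $\Theta'$ on the sphere. Consider a run that starts within $\varepsilon r$ of $\Theta'$. By (8), it stays within $\varepsilon r$ of $\Theta'$, so $D_i\ge r$ throughout. Again by (8), its squared step lengths sum to at most $\varepsilon^2r^2$. For this run, $\sum_iI_i\le\varepsilon^2M\le dp$.

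A union bound of (9) over the net completes the proof, because $1+\log5<3$. ∎

### 4.3 Proof of Theorem 3

Fix a stage and drop its index. Let $n$ be the number of blocks per batch, and put $h=\theta-\theta^\star$ and $s=\gamma\sigma\rho$. For one batch, let $X=\max_t|e_t|-a$.

Since $e_\tau=w_\tau-\langle h,z_\tau\rangle$, we have $\operatorname{sign}(e_\tau)\langle h,z_\tau\rangle\le-X$. The update (4) thus increases $|h|^2$ by at most $-2\alpha X+\alpha^2b^2$. In terms of $U=K|h|^2/\rho^2$ and its updated value $U'$,
$$U'-U\le-\frac{2X}s+\frac MK\le-\frac{2X}s+\frac14. \tag{10}$$

We bound the exponential moment of the right side, conditionally on the start of the batch. Let $Y=\max(-X,0)$, so that $Y\le a\le\ell$.

For $0<x\le\ell$, (C2) with $m=\pm x$ shows that $w_t$ is within $x$ of any chosen endpoint with conditional probability at least $qx/\ell$. If that endpoint has the sign of $-\langle h,z_t\rangle$, then $|e_t|\ge a-x$. Consequently
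$$\mathbb P(Y>x)\le e^{-nkqx/\ell}\le e^{-42x/s}\qquad(x\ge0).$$
The last step uses $\pi(\rho)\le qks/(2\gamma\ell)$ and $n\ge21/(\gamma\pi(\rho))$. It follows that $\mathbb Ee^{2Y/s}\le1.05$.

If $|h|\ge\rho$, Lemma 3 also gives $\mathbb P(X<s)\le e^{-n\pi(\rho)}\le e^{-21}$. In that case
$$\mathbb Ee^{-2X/s}\le e^{-2}+\mathbb P(X<s)+\mathbb E[e^{2Y/s}-1]\le0.19 .$$
By (10), the conditional mean of $e^{U'}$ is at most $e^{U-1}$ when $U\ge K$, and at most $1.35e^{K}$ otherwise. Iterating over the $N=\lceil15K\rceil$ steps of the stage yields
$$\mathbb Ee^{U_N}\le e^{U_0-N}+3e^K .$$

If the stage starts with $|h|\le4\rho$, then $U_0\le16K$. It therefore ends with $|h|>2\rho$ with probability at most $4e^{-3K}$. Since $4\rho_1=R$, $2\rho_j=4\rho_{j+1}$, $2\rho_J\le r$ and $\sum_j4e^{-3K_j}\le\delta$, the accuracy claim follows.

It remains to count samples. Stage $j$ uses at most $Ck(\gamma\beta q)^{-1}K_j(1+r_0/\rho_j)$ of them. Over the stages with $\rho_j\le r_0$, the sum of $K_j(1+r_0/\rho_j)$ is at most
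$$C\frac{r_0}r\sum_{i\ge0}(K_J+i)2^{-i}\le CK_J\frac{r_0}r .$$
There are at most $j_0=2\log_+(R/r_0)$ other stages, and $J\le j_0+1+\log_2(r_0/r)$. They contribute at most $2j_0(K_J+J)\le CK_J(j_0^2+r_0/r)$. Since $kr_0=\ell/\sigma$, this is the stated bound. ∎

### 4.4 Proof of Theorem 4

Put $m_t=(\Theta^\star-\tilde\Theta)z_t$, which is $\mathcal F_t$-measurable for the last $N$ samples. Let
$$\xi_{t,i}=\big(\psi(w_{t,i}+m_{t,i})-m_{t,i}\big)\mathbf 1\{|m_{t,i}|\le m_0\}.$$
When $\tilde r\max_t|z_t|\le m_0$, all the indicators equal one, and (5) becomes
$$\hat\Theta-\Theta^\star=\Big(\sum_t\xi_tz_t^\top\Big)G^{-1}. \tag{11}$$
We control the regressors, then $G$, then the martingale. In the last step we treat the largest regressor values separately, as is done for sample covariance matrices (Adamczak et al., 2010). This avoids a logarithmic loss.

*Step 1: the regressors.* With probability $1-\delta$, for all unit $v$ and all sets $I$ of $j\ge1$ of the last $N$ times,
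$$\sum_{t\in I}\langle v,z_t\rangle^2\le12L^2\big(\bar p+j\log(eN/j)\big). \tag{12}$$
Indeed, for fixed $v$ and $I$, (D1) shows that the sum exceeds $L^2x$ with probability at most $e^{j-x}$. Take $x=2\bar p+3j\log(eN/j)$. Sum over a $1/2$-net of $5^p$ unit vectors, over the at most $(eN/j)^j$ sets, and over $j$. The total is at most $\delta\sum_je^{-j}\le\delta$. Passing from the net to the sphere costs a factor $4$.

Since $N\ge\bar p$, (12) implies $\|G\|_{\rm op}\le24L^2N$.

*Step 2: the Gram matrix.* This step follows Simchowitz et al. (2018). For fixed unit $v$, (C1) shows that the number of times with $|\langle v,z_t\rangle|\ge\sigma$ stochastically dominates a Binomial$(N,\beta)$ variable. So $v^\top Gv\ge\beta\sigma^2N/2$, except with probability $e^{-\beta N/8}$.

Take a union bound over a net of resolution $(\beta\sigma^2/(192L^2))^{1/2}$. By the assumption on $N$, the failure probability is at most $\delta$. Together with the bound on $\|G\|_{\rm op}$, this gives $G\succeq(\beta\sigma^2N/8)I$.

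*Step 3: the martingale.* Fix unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^p$, and set
$$\chi_t=\frac{\langle v,z_t\rangle}L,\qquad\zeta_t=\frac{\langle u,\xi_t\rangle}\kappa,\qquad\mu_t=\frac1\kappa\sum_iu_i^2|m_{t,i}|,\qquad A_t=\log\mathbb E[e^{\chi_t\zeta_t}\mid\mathcal F_t].$$
A centered variable $Z$ with $|Z|\le1$ satisfies $\log\mathbb Ee^{\lambda Z}\le\frac{\lambda^2}2\min(1,e^{|\lambda|}\mathbb EZ^2)$. Applying this to each coordinate and using (D2),
$$A_t\le\min\big(\chi_t^2/2,\ \mu_te^{2|\chi_t|}\big). \tag{13}$$

Suppose that (12) holds, and arrange the values $|\chi_t|$ as $\chi_{(1)}\ge\dots\ge\chi_{(N)}$. Let $j_0$ be the largest $j\le N$ with $j\log(eN/j)\le\bar p$, or zero if there is none.

By (12) and the first bound in (13), the $j_0$ largest values contribute at most $12\bar p$ to $\sum_tA_t$. For $j>j_0$, (12) gives $\chi_{(j)}^2\le24\log(eN/j)$. Since $e^{4x}\le Ce^{x^2/48}$,
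$$\sum_{j>j_0}e^{4\chi_{(j)}}\le C\sum_{j\le N}\sqrt{eN/j}\le CN .$$
Jensen's inequality gives $\sum_t\mu_t^2\le\tilde r^2\|G\|_{\rm op}/\kappa^2$. The second bound in (13) and Cauchy–Schwarz now yield
$$\sum_tA_t\le12\bar p+CNL\tilde r/\kappa. \tag{14}$$

Whether or not (12) holds, $\exp\sum_t(\chi_t\zeta_t-A_t)$ has mean one. Apply Markov's inequality over $1/4$-nets for $u$ and $v$, which have at most $81^p$ pairs. With probability $1-\delta$, every pair satisfies $\sum_t\chi_t\zeta_t\le\sum_tA_t+5\bar p$.

The spectral norm is at most twice the maximum over these nets. With (14),
$$\Big\|\sum_t\xi_tz_t^\top\Big\|_{\rm op}\le C\big(\kappa L\bar p+L^2N\tilde r\big).$$
Substituting this and Step 2 into (11) proves the theorem. ∎

### 4.5 Proof of Theorem 5

Distinct translates of a uniform law have infinite Kullback–Leibler divergence. We therefore bound mutual information through a reference law, as in Yang and Barron (1999).

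**Lemma 4.** *Let $w$ be uniform on $W$. Let $s>0$, with $s\le1/2$ if $W$ is a ball. There is a law $Q$ such that, for all $m$,*
$$\mathrm{KL}(\mathrm{Law}(w+m)\,\|\,Q)\le2s+\frac{d|m|^2}{a^2s}.$$

*Proof.* Put $\eta=as/d$. For the cube, give each coordinate the density $e^{-\operatorname{dist}(y,[-a,a])/\eta}/(2a+2\eta)$. Since $\mathbb E\operatorname{dist}(w_i+m_i,[-a,a])\le m_i^2/(4a)$, the divergence is at most $d\eta/a+|m|^2/(4a\eta)$.

For the ball with $d\ge2$, take density proportional to $e^{-\operatorname{dist}(y,W)/\eta}$. Its normalizing constant divided by $\operatorname{vol}W$ is
$$1+\frac da\int_0^\infty(1+x/a)^{d-1}e^{-x/\eta}dx\le1+\frac s{1-s}\le e^{2s}.$$
The direction $\omega=w/|w|$ is independent of $Z=a^2-|w|^2$, whose density is at most $d/(2a^2)$. Hence
$$\mathbb E\operatorname{dist}(w+m,W)\le\frac{\mathbb E(|w+m|^2-a^2)_+}{2a}\le\frac{|m|^2+\mathbb E(2a|\langle\omega,m\rangle|-Z)_+}{2a}\le\frac{|m|^2}a .$$
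The divergence is thus at most $2s+|m|^2/(a\eta)$. ∎

*Proof of Theorem 5.* Set $\tau=ap/(3bT)$. Let $\mu_0$ be the Gaussian law on matrices, centered at the center of $\mathcal K$, with independent entries of variance $\tau^2$.

A standard Gaussian $d\times p$ matrix has expected spectral norm at most $2\sqrt p$, and $4\tau\sqrt p\le\rho$. So $\mu_0(\mathcal K)\ge1/2$. Draw $\Theta^\star$ from $\mu=\mu_0(\cdot\mid\mathcal K)$, and note that $\mu\le2\mu_0$.

Given the first $t-1$ samples and $z_t$, the posterior is $\mu_0$ conditioned on the convex set $\mathcal K\cap\mathcal S_{t-1}$. Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp and Lieb, 1976). With $\bar\Theta_t$ the posterior mean, we obtain
$$\mathbb E|(\Theta^\star-\bar\Theta_t)z_t|^2\le d\tau^2b^2 .$$

Mutual information is at most the average divergence to any reference law. For $y_t$ we use the law $Q$ of Lemma 4, translated by $\bar\Theta_tz_t$, with $s=d\tau b/a=dp/(3T)$. The regressor $z_t$ carries no further information given the past. By the chain rule,
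$$I(\Theta^\star;\text{data})\le T\Big(2s+\frac{d^2\tau^2b^2}{a^2s}\Big)=3sT=dp. \tag{15}$$

(a) The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So every Frobenius ball of radius $\Delta_0=e^{-6}\tau\sqrt{dp}$ has $\mu$-mass at most $2e^{-5.5dp}\le e^{-4dp}$.

We use Fano's inequality in its continuum form (Duchi and Wainwright, 2013). If every $\Delta_0$-ball has prior mass at most $\epsilon$, then any estimator is within $\Delta_0$ with probability at most $(I+\log2)/\log(1/\epsilon)$. By (15), this is less than $1/2$. The spectral statement follows from $\|H\|_F\le\sqrt d\,\|H\|_{\rm op}$.

(b) The final posterior is $\mu(\cdot\mid\mathcal S_T)$, so the information in (15) equals $\mathbb E\log(1/\mu(\mathcal S_T))$. With probability at least $1/2$, therefore, $\mu(\mathcal S_T)\ge e^{-2dp}$, and hence $\mu_0(\mathcal S_T)\ge e^{-3dp}$.

Both $\mu_0$ and $\mathcal S_T$ are products over rows. At least $d/2$ of the row sets thus have Gaussian measure at least $e^{-6p}$. Each of these has volume at least that of a ball of radius $R=e^{-7}\tau\sqrt p$.

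We may assume that the row sets are bounded, as otherwise the diameter is infinite. Urysohn's inequality states that a convex body has mean width at least that of the ball of equal volume. Averaging over directions, there is a unit $v$ in which the widths of the row sets sum to at least $dR$. Choose $\Theta,\Theta'\in\mathcal S_T$ whose rows attain these widths. Then $|(\Theta-\Theta')v|\ge\sqrt d\,R$.

In both parts the probability bound holds on average over $\mu$, and so for some $\Theta^\star\in\mathcal K$. ∎

## 5 Applications to Linear Systems

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_1=w_0$. The inputs are i.i.d. uniform on $[-1,1]^{p-d}$. The noise is i.i.d., independent of the inputs, and uniform on $W$ unless stated otherwise. Let $\mathcal F_t$ be generated by the pairs $(w_{s-1},u_s)$ with $s\le t$.

**Minimax Rates.** For $\Lambda\ge2$, consider the systems with $\sum_{j\ge0}\|A^j\|_{\rm op}\le\Lambda$ and $\|B\|_{\rm op}\le1$. Let $\mathcal R_{\rm op}(\delta)$ and $\mathcal R_F(\delta)$ be the infimum of the errors that an estimator can guarantee on this class with probability $1-\delta$.

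**Corollary 1.** *The following hold with constants depending only on $\Lambda$.*

(a) *Let $W=[-1,1]^d$, $\delta\le1/8$ and $T\ge C(p+\log(1/\delta))$. Then*
$$\mathcal R_{\rm op}(\delta)\asymp\frac{p+\log(1/\delta)}T,\qquad\mathcal R_F(1/8)\asymp\frac{\sqrt d\,p}T .$$
*Both rates are attained in one pass with $O(p^2)$ memory and $O(p^2T)$ operations.*

(b) *In the same setting, $\mathcal S_T$ has Frobenius diameter at most $C\sqrt d\,(p+\log(1/\delta))/T$ with probability $1-\delta$. For some system in the class, its spectral diameter is at least $c\sqrt d\,p/T$ with probability at least $1/2$.*

(c) *If $W$ is the ball of radius $\sqrt d$ and $T\ge Cdp$, then $\mathcal R_F(1/8)\asymp dp/T$. For every convex body as in Lemma 1(d), and $T\ge Cdp\log(2d)$, we have $\mathcal R_F(1/8)\le Cdp\log(2d)/T$.*

*Proof.* We first verify the assumptions. Given $\mathcal F_{t-1}$, the variable $\langle v,z_t\rangle$ is log-concave with variance at least $1/3$, for every unit $v$. A log-concave density on the line with unit variance is bounded by one (Lovász and Vempala, 2007). Hence $|\langle v,z_t\rangle|\ge1/7$ with probability at least $1/2$.

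By Lemma 1(a), (C1) holds with $k=1$, $\sigma=1/14$, $\beta=1/4$ and any almost sure bound $b$ on $|z_t|$. For the cube and the ball, we take $b=2\Lambda\sqrt p$. A body as in Lemma 1(d) lies in the ball of radius $d+1$ (Kannan et al., 1995), so $b=C\Lambda\sqrt{dp}$ suffices for it.

For the cube, $X=(\langle v,z_t\rangle)_{t\in I}$ is the image of independent centered variables in $[-1,1]$ under a linear map of norm at most $2\Lambda$. Thus $\mathbb Ee^{\langle g,X\rangle}\le e^{2\Lambda^2|g|^2}$ for all $g$. Taking $g$ standard Gaussian and $L=4\Lambda$ gives
$$\mathbb Ee^{|X|^2/L^2}=\mathbb Ee^{\sqrt2\langle g,X\rangle/L}\le\mathbb Ee^{|g|^2/4}=2^{|I|/2}.$$
So (D1) holds.

For the upper bounds in (a), run (2) row by row from zero on the first half of the data. Here $M\le Cp$, so Theorem 1 gives row errors at most $C(p+\log(d/\delta))/T$. This proves the Frobenius bound. Theorem 4 and Lemma 2(a), applied to the second half, give the spectral bound.

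The upper bound in (b) is (3). Those in (c) follow from Theorem 2 by returning any point of $\mathcal S_T$. Here $M\le Cdp$ for the ball, and $M\le Cd^3p$ in general.

For the lower bounds, apply Theorem 5 with $\mathcal K=\{\|\Theta\|_{\rm op}\le1/2\}$ and $b=4\sqrt p$. This gives everything except the term $\log(1/\delta)$.

For that term, compare $\Theta=0$ with the matrix whose only nonzero entry is $A_{11}=\varepsilon=\log(1/(4\delta))/T\le1/2$. Under the first, the data are consistent with the second with probability at least $(1-\varepsilon/2)^T\ge4\delta$. On this event the likelihoods coincide. Every estimator therefore errs by at least $\varepsilon/2$ with probability at least $2\delta$ under one of the two. ∎

**Truncated Gaussian Noise.** The same verification applies to independent coordinates with a centered log-concave density as in Lemma 2(b). The spectral upper bound in (a) then holds for $T\ge C\sqrt p\,(p+\log(1/\delta))$, which ensures $\tilde rb\le m_0$. The constants now also depend on the density.

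**Marginally Stable Systems.** If only $\|A\|_{\rm op},\|B\|_{\rm op}\le1$, then $|z_t|\le3T\sqrt p$. For cube noise, (3) gives diameter at most $C\sqrt d\,(p\log T+\log(1/\delta))/T$ once $T\ge C(p\log T+\log(1/\delta))$.

**The Rate at a Given System.** In the norm weighted by the stationary covariance, the constants do not depend on the system at all.

**Corollary 2.** *Let $W=[-1,1]^d$, let $A$ have spectral radius less than one, and let $\Gamma$ be the stationary covariance of $z_t$. There is $k=k(A,B)$ such that, for $T\ge Ck(p+\log(1/\delta))$, with probability $1-\delta$,*
$$\sup_{\Theta\in\mathcal S_T}\|(\Theta-\Theta^\star)\Gamma^{1/2}\|_F\le\frac{C\sqrt d\,(p+\log(1/\delta))}T .$$
*Conversely, fix any neighborhood of $[A\;\,B]$ and let $T$ be large enough. Every estimator has error at least $c\sqrt d\,p/T$ in this norm, with probability at least $1/2$, at some point of the neighborhood. The constants $c$ and $C$ are absolute.*

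*Proof.* Replace $z_t$ by $\tilde z_t=\Gamma^{-1/2}z_t$ and $\Theta$ by $\Theta\Gamma^{1/2}$. The states are bounded and $A^j\to0$. So there is an even $k$ such that, for $j>k/2$, the law of $\tilde z_{t+j}$ given $\mathcal F_t$ has mean of norm at most $\sqrt p$ and covariance between $I/2$ and $I$.

This law is log-concave, so as above $|H\tilde z_{t+j}|\ge1/14$ with probability at least $1/4$. Also $|\tilde z_{t+j}|>4\sqrt p$ with probability at most $1/8$. Thus (C1) holds with $\sigma=1/14$, $\beta=1/16$ and $b=4\sqrt p$, and (3) gives the upper bound.

The stationary covariance is continuous in $(A,B)$ and dominates the covariance of $z_t$. Hence $\mathbb E|\tilde z_t|^2\le2p$ on a small ball around the system. Theorem 5(a) gives the lower bound. ∎

## 6 Conclusions

For stable linear systems with noise uniform on a cube, we have determined the minimax spectral error as a function of the dimension, the trajectory length and the confidence level. A one-pass method attains it. The membership set has the optimal Frobenius size at every stable system, but its spectral diameter can exceed the optimal error by a factor $\sqrt d$.

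Our spectral upper bound needs a known noise law with independent coordinates, and its constant depends on the stability margin. We do not know whether these restrictions can be removed, and we have not determined the spectral rate for ball noise.

## A Appendix to Section 3: Main Results

### A.1 Proof of Lemma 1

(a) Let $h_i$ be the rows of $H$, and let $Y=\sum_i|h_i|^2\mathbf 1\{|\langle h_i,z\rangle|\ge\sigma_0|h_i|\}$. Then $0\le Y\le1$ and $\mathbb EY\ge\beta_0$, so $\mathbb P(Y\ge\beta_0/2)\ge\beta_0/2$. Finally, $|Hz|^2\ge\sigma_0^2Y$.

(b) If $\operatorname{sign}(m)w_t\ge a-|m|/2$, then $\operatorname{dist}(w_t+m,W)\ge|m|/2$. This has probability at least $q|m|/a$.

(c) Let $s=|m|\le a/\sqrt d$ and $\omega=w/|w|$. By symmetry and the Paley–Zygmund inequality, $\langle\omega,m\rangle\ge s/(2\sqrt d)$ with probability at least $3/32$. Independently, $|w|\ge a-s/(4\sqrt d)$ with probability at least
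$$1-e^{-s\sqrt d/(4a)}\ge s\sqrt d/(8a).$$
On both events, $|w+m|\ge\langle\omega,w+m\rangle\ge a+s/(4\sqrt d)$.

(d) Let $0<s=|m|\le1$. By Chebyshev's inequality, $\langle w,m\rangle/s$ lies in $(-2,2)$ with probability at least $3/4$. Some interval of length $s$ therefore has probability at least $3s/20$. This bounds from below the total variation distance between $w$ and $w+m$, which equals $\mathbb P(w+m\notin W)$.

With $\varepsilon=s/(20d)$, the probability that $w+m\in(1+\varepsilon)W\setminus W$ is at most $(1+\varepsilon)^d-1\le s/10$. Hence $w+m\notin(1+\varepsilon)W$ with probability at least $s/20$. The body $W$ contains the unit ball (Kannan et al., 1995), so such a point is at distance at least $\varepsilon$ from $W$. ∎

### A.2 Proof of Lemma 2

(a) Write $m=2a(j+\lambda)$ with $j$ an integer and $0\le\lambda<1$. Then $\psi(w+m)$ equals $2a(j+1)$ with probability $\lambda$, and $2aj$ otherwise. Its mean is $m$, it is within $2a$ of $m$, and its variance is $4a^2\lambda(1-\lambda)\le2a|m|$.

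(b) Let $f$ be the density, let $K$ be its Lipschitz constant, and put $g(s)=f(1-s)$. By successive approximation, the Volterra equation
$$g(0)\varphi(x)+\int_0^xg'(x-s)\varphi(s)\,ds=1,\qquad0\le x\le1,$$
has a solution with $|\varphi|\le e^{K/g(0)}/g(0)$. Integrating over $x\in[0,m]$ gives $\int_0^m\varphi(s)g(m-s)\,ds=m$.

Set $\psi=0$ on $[-1,1]$ and $\psi(1+s)=\varphi(s)$ for $0<s\le1$. The last identity says that $\mathbb E\psi(w+m)=m$ for $0\le m\le1$. Define $\psi$ on $[-2,-1)$ by the same construction at the left endpoint, with the opposite sign, and set $\psi=0$ outside $[-2,2]$.

The function $\psi$ is bounded, and $\psi(w+m)\ne0$ with probability at most $|m|\sup f$. This gives the other two bounds in (D2). ∎
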